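# Exact Robust Performance Analysis of LPV Source-Seeking Dynamics with Scheduled Zames–Falb Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zames–Falb (ZF) multipliers give sufficient conditions for a linear parameter varying (LPV) vehicle, driven by the gradient of an unknown strongly convex field, to reach the source at a given exponential rate. We give necessary and sufficient conditions, in the form of three hierarchies of linear matrix inequalities (LMIs). Constant multipliers yield the exact worst-case rate of arbitrarily large groups of independently scheduled vehicles. Multipliers that depend on the schedule yield the exact rate of groups with a common schedule. Multipliers that also depend on the direction of the state and input yield the exact rate of a single vehicle in its own dimension. Necessity requires only that the output matrix be independent of the parameter. Three analytic examples show that each hierarchy can certify a positive rate where the preceding test certifies none.

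## I. Introduction

A source-seeking vehicle uses the gradient of a scalar field at its position to move towards the minimizer. Usually only bounds on the curvature of the field are known, and the vehicle dynamics change with load or operating point. The relevant performance measure is the convergence rate that holds for all admissible fields and parameter trajectories.

Datar and Werner [1, Theorem 5] bound this rate from below using integral quadratic constraints (IQCs). Their LMI combines one time-invariant non-causal ZF multiplier with one quadratic storage function. The condition is only sufficient, and Section VI shows that it can fail for every multiplier order on exponentially stable vehicles.

Our main result, Theorem 4, removes this conservatism. The same form of LMI gives the exact rate in three settings, which differ in what the multiplier may depend on.

| Setting | The multiplier depends on |
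|---|---|
| Any number of vehicles, independent schedules | nothing |
| Any number of vehicles, common schedule | the schedule |
| One vehicle, as in [1] | the schedule and the direction of state and input |

For one vehicle, some level of the hierarchy is feasible at rate $\alpha$ if and only if every trajectory is $o(e^{-\alpha t})$ (Corollary 5).

### Related Work

ZF multipliers [2] were adapted to convergence rates in [3]–[6]. Datar, Hespe and Werner [7] extend [1] to networks, with sufficient LMIs whose size is independent of the number of vehicles. Miller et al. [8] treat switched discrete-time algorithms using mode-dependent storage functions and a constant multiplier. They note that raising the multiplier order is not guaranteed to recover the true rate. Parameter-varying IQCs were proposed as a sufficient tool in [9].

The closest exactness result is due to Kharitenko and Scherer [10]. For a discrete-time linear time invariant (LTI) plant, they show that the ZF test is equivalent to uniform input-output stability of all Kronecker lifts of the loop. Kharitenko [11] shows that the test is not necessary without lifting, and gives a stronger sufficient test. We adopt from [10] the idea of combining lifting with linear programming duality. Its frequency-domain argument is unavailable for LPV systems, and we work on time windows instead. Time-varying multipliers are superfluous for LTI plants [12]; Example B shows that LPV plants need them.

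Several other ingredients are borrowed. Convex interpolation and function values in Lyapunov functions come from [13], [14], and the homotopy argument is in the spirit of [15]. Indexing Lyapunov matrices by past and future modes is known for discrete-time switched systems [16], [17]. We are not aware of an earlier converse theorem for ZF analysis of LPV systems.

### Outline

Sections II and III fix the notation and define the three rates. Section IV shows that convergence forces the existence of a multiplier, and Section V turns this into LMIs. Examples and conclusions follow in Sections VI and VII. The proofs are in the Appendix.

## II. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\mathcal L_2[0,T]$ norm. Inequalities between matrices in $\mathbb S^n$, the symmetric $n\times n$ matrices, refer to definiteness.

Fix $0<m<L$. The set $\mathcal S(m,L)$ consists of the $m$-strongly convex functions with $L$-Lipschitz gradient, normalized by $f(0)=0$ and $\nabla f(0)=0$. The set $\mathcal D_J$ consists of the nonnegative $J\times J$ matrices with all row and column sums at most one.

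The letter $K$ denotes a positive constant that may change from line to line. It never depends on the field, the schedules or the number of vehicles.

## III. Problem Setup

Let $A,B,C$ be continuous matrix functions on a compact set $\mathcal P\subset\mathbb R^{n_\rho}$. In deviations from the equilibrium, vehicles $j=1,\dots,N$ obey

$$\dot\eta_j=A(\rho_j)\eta_j+B(\rho_j)u_j,\qquad y_j=C(\rho_j)\eta_j. \tag{1}$$

Here $\eta_j\in\mathbb R^n$, $u_j,y_j\in\mathbb R^d$, and each schedule $\rho_j$ is a measurable function with values in $\mathcal P$. Symbols without a vehicle index denote stacked vectors, and $z=(\eta,u)$. The loop is closed by

$$u=\nabla f(y),\qquad f\in\mathcal S(m,L)\text{ on }\mathbb R^{Nd}. \tag{2}$$

For $N>1$, the joint potential $f$ describes the field together with convex interactions. We distinguish three cases:

- **ind:** $N$ and the schedules are arbitrary;
- **com:** $N$ is arbitrary and $\rho_1=\dots=\rho_N$;
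- **one:** $N=1$.

For each case $\bullet$, let $\alpha_\bullet$ be the supremum of the real $\alpha$ for which there is a $K$ such that all solutions of (1), (2) in that case satisfy

$$|\eta(t)|\le Ke^{-\alpha t}|\eta(0)|\qquad(t\ge0).$$

Every rate $\alpha$ certified by [1, Theorem 5] satisfies

$$\alpha\le\alpha_{\rm ind}\le\alpha_{\rm com}\le\alpha_{\rm one}. \tag{3}$$

The first inequality follows by adding the dissipation inequalities of the $N$ vehicles and applying the IQC of [1, Theorem 3] in dimension $Nd$.

The following assumption is used only for necessity. It says that a jump of the parameter does not make the position jump.

**Assumption 1.** The matrix $C$ does not depend on $\rho$.

### A. Extended schedules

To treat the cases together, we use an extended parameter $\theta=(\rho,E)$ in a compact set $\Theta=\mathcal P\times\mathcal E$. In the cases ind and com, $\mathcal E=\{0\}$. In the case one, $\mathcal E$ consists of the matrices

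$$E=\begin{bmatrix}I-\zeta\zeta^T&0\\-\Gamma&I\end{bmatrix},\qquad |\zeta|=1,\quad|\Gamma|\le L\max_\rho|C(\rho)|, \tag{4}$$

with $\zeta\in\mathbb R^n$, $\Gamma\in\mathbb R^{d\times n}$ and spectral norms for matrices.

Every closed-loop solution has a measurable extended schedule with $E(t)z(t)=0$. In the case one, take $\zeta=\eta/|\eta|$ and $\Gamma=u\eta^T/|\eta|^2$, or any fixed $E$ when $\eta=0$.

## IV. Theory

As in [1], put $p=u-my$ and $q=Ly-u$. When (2) holds, also put

$$r^+=(L-m)\left(f(y)-\tfrac m2|y|^2\right)-\tfrac12|p|^2,\qquad r^-=p^Tq-r^+.$$

The interpolation inequalities ([13]; see also the Appendix of [1]) state that

$$r^\pm(t)\ge0,\qquad r^-(t)+r^+(t')\ge p(t)^Tq(t')\quad\text{for all }t,t'. \tag{5}$$

We need a quantitative converse. Split $[0,T]$ into intervals $I_1,\dots,I_J$ of length $\Delta$, and let $\langle\cdot\rangle_i$ denote the mean over $I_i$. For $\mu\in\mathcal D_J$, define

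$$S_\mu=\int_0^Tp^Tq\,dt-\Delta\sum_{i,k}\mu_{ik}\langle p\rangle_i^T\langle q\rangle_k .$$

The next lemma says that signals with all $S_\mu\ge0$ nearly come from an admissible field. Its constants do not depend on the dimension.

**Lemma 1.** *Let $y$ be absolutely continuous and $u,\dot y\in\mathcal L_2[0,T]$. There are $f\in\mathcal S(m,L)$ and $\mu\in\mathcal D_J$ such that*

$$\|u-\nabla f(y)\|^2+6S_\mu\le15L^2\Delta^2\|\dot y\|^2. \tag{6}$$

*Proof.* See the Appendix.

A minimax argument now converts a convergence rate into an IQC for the open-loop vehicle.

**Theorem 2.** *Let Assumption 1 hold and $0\le\alpha<\alpha_\bullet$. There are positive constants $H_0,\kappa,\varepsilon_0,T,K$ with the following property. For every measurable $\theta:\mathbb R\to\Theta$ there are $K$-Lipschitz functions $h_\pm:\mathbb R\times[0,\infty)\to[0,K]$, with $h_\pm(t,\tau)=0$ for $\tau\ge T$, such that*

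$$\int_0^\infty\left(e^{2\alpha\tau}h_\pm(t+\tau,\tau)+h_\mp(t,\tau)\right)d\tau\le H_0\qquad(t\in\mathbb R), \tag{7}$$

*and every solution of (1) with $N=1$ and $e^{\alpha t}z\in\mathcal L_2(\mathbb R)$ satisfies*

$$\int_{\mathbb R}e^{2\alpha t}\left(H_0p^Tq-p^Tw_1-q^Tw_2-\kappa|Ez|^2+\varepsilon_0|z|^2\right)dt\le0, \tag{8}$$

*where*

$$w_1(t)=\int_0^\infty h_+(t,\tau)q(t-\tau)\,d\tau,\qquad w_2(t)=\int_0^\infty h_-(t,\tau)p(t-\tau)\,d\tau .$$

*In the case ind, $h_\pm$ depend neither on $t$ nor on the schedule.*

*Proof.* See the Appendix.

We next parameterize the multiplier. For an order $\nu\ge1$, let $\lambda=2\alpha+\sqrt\nu$. For any signal $x$, define

$$\dot{\bar x}_k=\lambda(\bar x_{k-1}-\bar x_k),\qquad \bar x_0=x,\qquad k=1,\dots,\nu. \tag{9}$$

With zero initial state, $\bar x_k$ is the convolution of $x$ with the probability density

$$Q_k(\tau)=\lambda e^{-\lambda\tau}\frac{(\lambda\tau)^{k-1}}{(k-1)!}.$$

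For one vehicle, the state $\xi=(\eta,\bar p_1,\dots,\bar p_\nu,\bar q_1,\dots,\bar q_\nu)$ obeys $\dot\xi=\mathcal A(\rho)\xi+\mathcal B(\rho)u$, with the matrices of Appendix A.

The storage and multiplier variables are

$$Y=(X,Z,c^+,c^-),\qquad P=(H,\kappa,a^+,a^-),$$

where $X\in\mathbb S^{n+2\nu d}$, $Z\in\mathbb S^n$, $c^\pm,a^\pm\in\mathbb R^\nu$ and $H,\kappa\in\mathbb R$. Call $(Y,P)$ *admissible* if $Z>0$ and all $a_k^\pm\ge0$. The matrix $X$ may be indefinite. Define the quadratic form

$$\sigma_P(\xi,u,\theta)=Hp^Tq-\sum_{k=1}^\nu\left(a_k^+p^T\bar q_k+a_k^-\bar p_k^Tq\right)-\kappa|Ez|^2 .$$

Treat $\dot Y$ as a further variable, and set $A_m=A+mBC$ and $c^\pm_{\nu+1}=0$. Let $\mathcal F(\dot Y,Y,P,\theta)$ be the block-diagonal symmetric matrix whose first block represents the form

$$(\xi,u)\mapsto\xi^T(\dot X+2\alpha X)\xi+2\xi^TX(\mathcal A\xi+\mathcal Bu)+\sigma_P, \tag{10a}$$

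and whose other blocks are

$$\dot Z+2\alpha Z+ZA_m+A_m^TZ, \tag{10b}$$

$$\dot c_k^\pm+(2\alpha-\lambda)c_k^\pm+\lambda c_{k+1}^\pm+a_k^\pm\qquad(1\le k\le\nu), \tag{10c}$$

$$\lambda c_1^\pm+\sum_ka_k^\mp-H. \tag{10d}$$

Thus $\mathcal F$ is linear in $(\dot Y,Y,P)$ and continuous in $\theta$.

**Lemma 3.** *Under the hypotheses of Theorem 2, for every sufficiently large $\nu$ there are $\varepsilon>0$, a compact set $\mathcal K$ of admissible pairs, and a continuous map $R$ on $\mathcal K\times\Theta$ with the following properties.*

1. *$\mathcal F(R(Y,P,\theta),Y,P,\theta)\le-\varepsilon I$ on $\mathcal K\times\Theta$.*
2. *Every extended schedule has a curve $(Y,P):\mathbb R\to\mathcal K$ with $\dot Y=R(Y,P,\theta(t))$ almost everywhere. These curves have a common Lipschitz constant.*
3. *In the case ind, $P$ and $c^\pm$ are constant on $\mathcal K$, and the $c^\pm$-components of $R$ vanish.*

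*Proof.* See the Appendix.

## V. Exact LMI Conditions for LPV Systems

It remains to replace the curves in Lemma 3 by finitely many variables. For each integer $\ell\ge1$, fix a finite $1/\ell$-net $\Theta_\ell\subset\Theta$, whose elements we call *letters*. Let $[\theta]$ be the letter nearest to $\theta$, with ties broken in a fixed order.

Let $v,w$ range over the words of $\ell^2$ letters. They stand for samples of the past and the future of the schedule. The word $vi$ is obtained by appending the letter $i$ to $v$ and dropping the first letter. The word $iw$ is obtained by prepending $i$ to $w$ and dropping the last letter. Future samples enter only the analysis; the vehicle does not use them.

The *test of order $(\nu,\ell)$* asks for admissible pairs $(Y_{v,w},P_{v,w})$ such that

$$\mathcal F\Big(\ell\,(Y_{v[\theta],w}-Y_{v,[\theta]w}),\;Y_{v,w},\;P_{v,w},\;\theta\Big)\le-I\qquad\text{for all }v,w\text{ and }\theta\in\Theta. \tag{11}$$

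In the case ind, we require in addition that $P_{v,w}$ and $c^\pm_{v,w}$ be independent of $(v,w)$. For fixed $\alpha$, these are LMIs jointly in all variables.

**Theorem 4 (main result).** *Let $\alpha\ge0$ and $\bullet\in\{\mathrm{ind},\mathrm{com},\mathrm{one}\}$.*

*(a) If the test for the case $\bullet$ is feasible for some order, then $\alpha<\alpha_\bullet$.*

*(b) If Assumption 1 holds and $\alpha<\alpha_\bullet$, then for every sufficiently large $\nu$ the test is feasible for all sufficiently large $\ell$.*

*Hence, under Assumption 1, the set of certified rates is exactly $[0,\alpha_\bullet)$.*

*Proof.* See the Appendix.

For one vehicle, the uniform constant in the definition of the rate is automatic.

**Corollary 5.** *Let Assumption 1 hold and $\alpha\ge0$. The test for the case one is feasible for some order if and only if $e^{\alpha t}\eta(t)\to0$ for every solution of (1), (2) with $N=1$.*

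*Proof.* See the Appendix.

**Remark 1.** Finitely many constraints suffice even when $\Theta$ is infinite. The difference $\mathcal F(\cdot,\theta)-\mathcal F(\cdot,[\theta])$ acts only on $(Y,P)$, with operator norm at most some positive $\delta_\ell\to0$. Impose (11) only at the letters, with right-hand side $-2I$, and add $|(Y_{v,w},P_{v,w})|\le1/\delta_\ell$. This finite semidefinite program implies (11). Part (b) still holds for it, because the solutions constructed in the proof have a norm bound and a margin independent of $\ell$.

**Remark 2.** For constant multipliers, $c^\pm$ can be eliminated. With $\gamma=\lambda/(\lambda-2\alpha)$, the blocks (10c), (10d) can be made negative exactly when

$$H>\sum_k(\gamma^ka_k^++a_k^-)\quad\text{and}\quad H>\sum_k(a_k^++\gamma^ka_k^-).$$

These are continuous-time counterparts of the row and column conditions in [6]. For the same kernels, [1] requires $H\ge\sum_k\gamma^k(a_k^++a_k^-)$.

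## VI. Examples

Each inequality in (3) can separate a positive rate from a nonpositive one. All three examples satisfy Assumption 1, so Theorem 4 certifies the positive rate.

### A. One quadratic storage function is not enough

The matrices

$$\hat A_1=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad\hat A_2=\begin{bmatrix}-1&-10\\0.1&-1\end{bmatrix}$$

are uniformly exponentially stable under arbitrary switching, but have no common quadratic Lyapunov function [18]. Take $\mathcal P=\{1,2\}$, $m=1$, $C=[1\;\;0]$, $B(\rho)=\hat A_\rho C^T$ and $A(\rho)=\hat A_\rho-B(\rho)C$. This vehicle has integral action.

For $u=y$ the vehicles decouple, so $|\eta(T)|\le|\eta(0)|/4$ for some $T$ independent of $N$. Since $|\nabla f(y)-y|\le(L-1)|y|$, Gronwall's inequality gives $\alpha_{\rm ind}>0$ for $L$ close to $1$.

The test of [1] certifies no $\alpha>0$, whatever the filter order and pole. Indeed, its supply rate vanishes when $u=y$ and the filter of $p$ is at rest. Minimizing its storage function over the remaining filter states would then give a common quadratic Lyapunov function.

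### B. Constant multipliers are not enough

Let $\mathcal P=[1,2]$, $m=1/20$, $L=19/20$, and consider the vehicle with integral action

$$\dot x_1=\rho x_2,\quad\dot x_2=\rho x_3,\quad\dot x_3=\rho(u-5x_2),\quad y=-2x_1+3x_2-x_3 .$$

For a common schedule, regard $x_1,x_2,x_3$ as vectors in $\mathbb R^N$. The function

$$V=3|x_1+x_2|^2+\tfrac32|x_2+x_3|^2+\tfrac12|y|^2-f(y)$$

lies between fixed positive multiples of $|x|^2$. Since $|u-y/2|\le\frac9{20}|y|$, differentiation gives

$$\dot V=-\rho\,u^T(y-u)\le-\tfrac{19}{400}\rho|y|^2 .$$

For $\rho=1$, the loop $u=y/2$ has the Hurwitz polynomial $s^3+\frac12s^2+\frac72s+1$. A quadratic Lyapunov function $W$ of that loop, summed over the vehicles, satisfies $\dot W\le\rho(-|x|^2+K|y|^2)$ along (2). Adding a small multiple of $W$ to $V$ proves $\alpha_{\rm com}>0$.

Now take two vehicles with $\rho_1\equiv2$ and $\rho_2\equiv1$. Their transfer functions are $G(s/\rho_j)$, where $G(s)=-(s^2-3s+2)/(s^3+5s)$. We have $1/G(\mathrm i)=(12-4\mathrm i)/10$ and $1/G(2\mathrm i)=(3+\mathrm i)/10$. The matrix

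$$F=\frac1{10}\begin{bmatrix}8&\sqrt8\\\sqrt8&2\end{bmatrix}$$

has eigenvalues $(5\pm\sqrt{17})/10\in[m,L]$, and $\operatorname{diag}(1/G(\mathrm i),1/G(2\mathrm i))-F$ is singular. The potential $\frac12y^TFy$ therefore sustains an oscillation of frequency $2$. Hence $\alpha_{\rm ind}\le0<\alpha_{\rm com}$.

### C. Dependence on the schedule is not enough

Let $d=2$, $m=1$, $L=2$, and consider the academic LTI example

$$\ddot x+\tfrac12\dot x+x=u^{(2)},\qquad y=(x,0),$$

where superscripts denote components.

For one vehicle, $u^{(2)}=\psi(x)$ with $|\psi(x)|\le|x|/2$, because $|\nabla f(y)-\frac32y|\le\frac12|y|$. The positive definite, proper energy $\frac12\dot x^2+\frac12x^2-\int_0^x\psi$ has derivative $-\frac12\dot x^2$. LaSalle's principle, Corollary 5 and Theorem 4(a) give $\alpha_{\rm one}>0$.

For two vehicles, the potential

$$f=\tfrac34|y|^2+\tfrac12\left(y_1^{(1)}y_2^{(2)}-y_2^{(1)}y_1^{(2)}\right)$$

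lies in $\mathcal S(1,2)$ and admits the solution $x_1=\cos t$, $x_2=\sin t$. Hence $\alpha_{\rm com}\le0<\alpha_{\rm one}$.

## VII. Conclusions and Future Work

ZF multipliers characterize the worst-case rate of LPV source-seeking dynamics once the storage function and the multiplier are suitably scheduled. Constant multipliers are exact for independently scheduled groups, which explains their conservatism for a single vehicle.

The number of LMIs grows at least exponentially in $\ell^2$ when there is more than one letter, and we give no bound on the order needed for a given accuracy. Such bounds, smaller index sets, rate-limited schedules and necessity without Assumption 1 are left open.

## Appendix

### A. State-space realization

Let $A_\nu\in\mathbb R^{\nu\times\nu}$ have $-\lambda$ on the diagonal, $\lambda$ on the subdiagonal and zeros elsewhere. Let $B_\nu=(\lambda,0,\dots,0)^T$. Then

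$$\mathcal A=\begin{bmatrix}A&0&0\\-B_\nu\otimes mC&A_\nu\otimes I_d&0\\B_\nu\otimes LC&0&A_\nu\otimes I_d\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}B\\B_\nu\otimes I_d\\-B_\nu\otimes I_d\end{bmatrix}.$$

### B. Proofs

#### Proof of Lemma 1

In this proof, $p_i,q_i,u_i,y_i$ denote means over $I_i$. Let $\mu$ maximize $\sum\mu_{ik}p_i^Tq_k$ over $\mathcal D_J$. Linear programming duality gives numbers $r_i^\pm\ge0$ with

$$r_i^-+r_k^+\ge p_i^Tq_k,\qquad\sum_i(r_i^++r_i^-)=\sum_{i,k}\mu_{ik}p_i^Tq_k .$$

The convex function $\phi(x)=\max\{0,\max_i(p_i^Tx-r_i^-)\}$ satisfies $\phi\ge0=\phi(0)$ and $\phi(q_i)\le r_i^+$. Define

$$f(y)=\frac m2|y|^2+\frac1{L-m}\min_x\left\{\phi(x)+\tfrac12|x-(L-m)y|^2\right\}.$$

A Moreau envelope is convex with $1$-Lipschitz gradient, so $f\in\mathcal S(m,L)$. The minimizer is $\hat q=Ly-\nabla f(y)$, and $\hat p=\nabla f(y)-my$ is a subgradient of $\phi$ at $\hat q$. For $y=y_i$ we obtain

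$$r_i^+\ge\phi(\hat q)+\hat p^T(q_i-\hat q),\qquad r_i^-\ge p_i^T\hat q-\phi(\hat q).$$

Adding these gives a Fenchel–Young inequality with remainder, as in [19]:

$$r_i^++r_i^--p_i^Tq_i\ge(\hat p-p_i)^T(q_i-\hat q)=|u_i-\nabla f(y_i)|^2 .$$

Let a superscript $\circ$ denote the step function of means. Multiply by $\Delta$ and sum over $i$:

$$\begin{aligned}\|u^\circ-\nabla f(y^\circ)\|^2&\le-S_\mu+\int_0^T(p-p^\circ)^T(q-q^\circ)\,dt\\&\le-S_\mu-\tfrac12\|u-u^\circ\|^2+2L^2\|y-y^\circ\|^2 .\end{aligned}$$

Consequently,

$$\begin{aligned}\|u-\nabla f(y)\|^2&\le3\|u^\circ-\nabla f(y^\circ)\|^2+3\|u-u^\circ\|^2+3L^2\|y-y^\circ\|^2\\&\le-6S_\mu+15L^2\|y-y^\circ\|^2 .\end{aligned}$$

Poincaré's inequality $\|y-y^\circ\|\le\Delta\|\dot y\|$ gives (6). ∎

#### Proof of Theorem 2

Since $\alpha<\alpha_\bullet$, there is a $T$ such that $e^{\alpha T}|\eta(T)|\le\frac12|\eta(0)|$ for all closed-loop solutions of the case considered.

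A *group* will mean a finite collection of solutions of (1) on $[0,T]$ with arbitrary $\mathcal L_2$ inputs. In the case ind, their schedules are arbitrary. In both other cases they share one extended schedule. We allow $N>1$ here even in the case one.

*Step 1: a perturbation estimate.* We claim that there are $\varepsilon_0,\kappa>0$ such that every group and every $f\in\mathcal S(m,L)$ satisfy

$$e^{2\alpha T}|\eta(T)|^2-|\eta(0)|^2+2\varepsilon_0\|z\|^2\le\kappa\left(\delta^2+\|Ez\|^2\right),\qquad\delta=\|u-\nabla f(y)\|. \tag{12}$$

Suppose first that the case is ind or com, or that $N=1$. Compare the group with the closed-loop solution from the same initial state. Gronwall's inequality gives

$$e^{\alpha T}|\eta(T)|\le\tfrac12|\eta(0)|+K\delta,\qquad\|z\|\le K(|\eta(0)|+\delta).$$

This implies (12) for small $\varepsilon_0$ and large $\kappa$.

Now consider the case one with $N>1$. By (4), there is a time $t_0$ at which

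$$\sum_j|(I-\zeta\zeta^T)\eta_j|^2\le\|Ez\|^2/T .$$

The schedule is shared, so an orthogonal transformation acting on the vehicle index maps groups to groups. If $f$ is transformed accordingly, it preserves every term of (12). We may thus assume $\zeta(t_0)^T\eta_j(t_0)=0$ for $j\ge2$.

Let a prime denote the stack of vehicles $2,\dots,N$. Then $|\eta'(t_0)|^2\le\|Ez\|^2/T$. Apply Gronwall's inequality in both time directions to

$$\dot\eta_j=(A+B\Gamma)\eta_j+B(u_j-\Gamma\eta_j).$$

This gives $\sup_t|\eta'(t)|+\|z'\|\le K\|Ez\|$. The restriction $f_1=f(\cdot,0,\dots,0)$ belongs to $\mathcal S(m,L)$, and

$$\|u_1-\nabla f_1(y_1)\|\le\delta+L\|y'\|\le\delta+K\|Ez\|.$$

Apply the estimate for $N=1$ to vehicle 1 and add the bounds for the others. This proves (12) with a larger $\kappa$.

*Step 2: a multiplier on one window.* Assumption 1 gives $\|\dot y\|\le K\|z\|$. Choose $J$ so large that $15\kappa L^2\Delta^2\|\dot y\|^2\le\varepsilon_0\|z\|^2$ for every group. Put $H_0=6\kappa$. For a trajectory of one vehicle, define

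$$g(z,\mu)=e^{2\alpha T}|\eta(T)|^2-|\eta(0)|^2+H_0S_\mu+\varepsilon_0\|z\|^2-\kappa\|Ez\|^2 .$$

Lemma 1, applied to the stacked signals, and (12) show that every group satisfies

$$\min_{\mu\in\mathcal D_J}\sum_jg(z_j,\mu)\le0 .$$

For any probability vector $\pi$, the trajectories $\sqrt{\pi_j}z_j$ also form a group. Hence $\max_\pi\min_\mu\sum_j\pi_jg(z_j,\mu)\le0$. Since $g$ is affine in $\mu$, the minimax theorem gives one $\mu$ with $g(z_j,\mu)\le0$ for all $j$.

By compactness of $\mathcal D_J$ and the finite intersection property, each extended schedule has a $\mu$ with

$$g(z,\mu)\le0\quad\text{for all its trajectories }z. \tag{13}$$

In the case ind, a group may mix schedules, so one $\mu$ serves all of them.

*Step 3: averaging over windows.* Fix $\theta:\mathbb R\to\Theta$. Consider the pairs $(s,\mu)$ for which (13) holds with the schedule $\theta(s+\cdot)$. They form a closed set. Indeed, translations are continuous in measure, so $g$ is continuous in $(s,\mu)$ for each fixed initial state and input. The sections are nonempty and compact, so there is a measurable selection $\mu(s)$. In the case ind, take it constant.

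Put $\varpi=\int_0^Te^{-2\alpha t}dt$ and

$$M(t,t')=\frac{H_0}{\varpi\Delta}\sum_{i,k}\int_{(t-I_i)\cap(t'-I_k)}e^{2\alpha s}\mu_{ik}(s)\,ds,$$

$$h_+(t,\tau)=e^{-2\alpha t}M(t,t-\tau),\qquad h_-(t,\tau)=e^{-2\alpha t}M(t-\tau,t).$$

The functions $h_\pm$ are nonnegative and vanish for $\tau\ge T$. They are uniformly bounded and Lipschitz, because $0\le\mu_{ik}\le1$ and the endpoints of the integration intervals are Lipschitz in $(t,\tau)$. For constant $\mu$ they do not depend on $t$.

The row and column conditions on $\mu$ bound both $\int M(t,t')\,dt'$ and $\int M(t',t)\,dt'$ by $H_0e^{2\alpha t}$. Splitting these integrals at $t'=t$ gives (7).

Finally, apply (13) on $[s,s+T]$, multiply by $e^{2\alpha s}/\varpi$ and integrate over $s\in\mathbb R$. All terms are absolutely integrable, and the two endpoint terms cancel. Fubini's theorem gives (8). ∎

#### Proof of Lemma 3

*Step 1: rational kernels.* Take $\nu$ so large that $\nu/\lambda\ge T$, and set

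$$a_k^\pm(t)=\frac1\lambda h_\pm\Big(t,\frac{k-1}\lambda\Big),\qquad\tilde h_\pm(t,\tau)=\sum_{k=1}^\nu a_k^\pm(t)Q_k(\tau).$$

This is the Szász–Mirakyan approximation: $\tilde h_\pm(t,\tau)=\mathbb E\,h_\pm(t,\Pi/\lambda)$, where $\Pi$ is Poisson with mean $\lambda\tau$. We have $\mathbb E|\Pi/\lambda-\tau|\le\sqrt{\tau/\lambda}$. With $\beta=2\alpha+2$, Markov's inequality gives

$$\Pr(\Pi\le\lambda T)\le\exp\left(\beta T-\lambda\tau(1-e^{-\beta/\lambda})\right).$$

Hence, for large $\nu$ and with $K$ independent of $\nu$,

$$|\tilde h_\pm(t,\tau)-h_\pm(t,\tau)|\le d_\nu(\tau):=K\min\left\{\sqrt{\tau/\lambda},\,e^{-(2\alpha+1)\tau}\right\}.$$

By dominated convergence, $\epsilon_\nu=\int_0^\infty e^{2\alpha\tau}d_\nu(\tau)\,d\tau$ tends to zero. Put $H=H_0+3\epsilon_\nu$ and $P(t)=(H,\kappa,a^+(t),a^-(t))$. Then (7) gives

$$\int_0^\infty\left(e^{2\alpha\tau}\tilde h_\pm(t+\tau,\tau)+\tilde h_\mp(t,\tau)\right)d\tau\le H-\epsilon_\nu. \tag{14}$$

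By Young's convolution inequality, replacing $(H_0,h_\pm)$ by $(H,\tilde h_\pm)$ changes the left side of (8) by at most $K\epsilon_\nu\int e^{2\alpha t}|z|^2$. Fix any $\nu$ so large that $K\epsilon_\nu\le\varepsilon_0/2$. From now on, constants may depend on $\nu$.

The filters have finite weighted $\mathcal L_2$ gain, since $\lambda>\alpha$. So for all sufficiently small $\varepsilon>0$,

$$\int_{t_0}^\infty e^{2\alpha t}\left(\sigma_P+2\varepsilon|(\xi,u)|^2\right)dt\le0 \tag{15}$$

for every trajectory with $\xi(t_0)=0$ and $e^{\alpha t}(\xi,u)\in\mathcal L_2$. Here (8) is applied to the extension by zero. We also require $\varepsilon<\min\{1,H\}$.

*Step 2: the scalar blocks.* Define

$$c_k^\pm(t)=\frac1\lambda\sum_{j=k}^\nu\int_0^\infty e^{2\alpha\tau}Q_{j-k+1}(\tau)\left(a_j^\pm(t+\tau)+\varepsilon\right)d\tau .$$

These functions are uniformly bounded, since $\lambda>2\alpha$. They solve the linear equations obtained by setting (10c) equal to $-\varepsilon$. By (14), the blocks (10d) are at most $-\epsilon_\nu+K\varepsilon$. Fix $\varepsilon$ so small that this is at most $-\varepsilon$. In the case ind, $P$ and $c^\pm$ are constant and independent of the schedule.

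*Step 3: the matrix blocks.* Let $\Phi$ be the transition matrix of $A_m(\rho(t))$. It decays uniformly at a rate above $\alpha$, because $\frac m2|y|^2\in\mathcal S(m,L)$. Thus

$$Z(t)=\int_t^\infty e^{2\alpha(t'-t)}\Phi(t',t)^T\Phi(t',t)\,dt'$$

satisfies $K^{-1}I\le Z\le KI$ and makes (10b) equal to $-I$.

Next define the available storage

$$\xi_0^TX(t_0)\xi_0=\sup\int_{t_0}^\infty e^{2\alpha(t-t_0)}\left(\sigma_P+\varepsilon|(\xi,u)|^2\right)dt,$$

where the supremum is over trajectories from $\xi(t_0)=\xi_0$ with finite weighted norm.

Each such trajectory is a sum of two. The first is generated from $\xi_0$ by $u=my$. It is linear in $\xi_0$ and has weighted norm at most $K|\xi_0|$. The second lies in the Hilbert space of trajectories starting at zero, where the functional is uniformly negative definite by (15). The supremum is therefore a quadratic form in $\xi_0$, and $|X(t_0)|\le K$.

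The integrand is uniformly strictly concave in $u$, since $H>\varepsilon$ and $\kappa>0$. So

$$\xi^TR_X\xi=-\max_u\left\{2\alpha\xi^TX\xi+2\xi^TX(\mathcal A\xi+\mathcal Bu)+\sigma_P+\varepsilon|(\xi,u)|^2\right\}$$

defines a matrix $R_X$ that is continuous in $(X,P,\theta)$ and quadratic in $X$.

For any $t_1$, the Riccati equation $\dot X=R_X$ with terminal value $X(t_1)$ has a solution on a preceding interval of uniform length. By completion of squares, that solution is the optimal value on the interval with terminal cost $X(t_1)$. By the principle of optimality, it equals $X(t)$. Thus $\dot X=R_X$ almost everywhere. By definition, substituting $R_X$ for $\dot X$ makes (10a) at most $-\varepsilon|(\xi,u)|^2$ for every $\theta$.

Let $R$ collect the right-hand sides of the differential equations for $X$, $Z$ and $c^\pm$. Let $\mathcal K$ be the closure of the union of the ranges of all the curves. The curves $P$ are uniformly Lipschitz by Theorem 2, and the curves $Y$ are so because $R$ is bounded on $\mathcal K\times\Theta$. Properties 1–3 follow. ∎

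#### Proof of Theorem 4(a)

*Step 1: from words to curves.* Fix an extended schedule and a horizon $t_1$, and let $i=i(t)=[\theta(t)]$. Let $\pi(t)$ be the distribution of a Markov chain that runs forward from time $0$ and jumps from $v$ to $vi$ at rate $\ell$. Let $\pi'(t)$ be that of a chain that runs backward from $t_1$ and jumps from $w$ to $iw$ at rate $\ell$. Both start from arbitrary words. Set

$$(Y,P)(t)=\sum_{v,w}\pi_v(t)\pi'_w(t)\,(Y_{v,w},P_{v,w}).$$

The Kolmogorov equations give

$$\dot Y=\ell\sum_{v,w}\pi_v\pi'_w\left[(Y_{vi,w}-Y_{v,w})-(Y_{v,iw}-Y_{v,w})\right].$$

By linearity, (11) yields $\mathcal F(\dot Y,Y,P,\theta(t))\le-I$ almost everywhere. The curve lies in a fixed compact convex set of admissible pairs, whatever the schedule and horizon.

*Step 2: an a priori bound.* Take a closed-loop solution, with extended schedules such that $Ez=0$, and apply Step 1 to each schedule. In all three cases, $P(t)$ and $c^\pm(t)$ are the same for all vehicles. Start the filters (9) at zero and put

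$$V=\sum_j\xi_j^TX_j\xi_j+\sum_{k=1}^\nu\left(c_k^+\bar r_k^++c_k^-\bar r_k^-\right).$$

Sum the inequality for (10a) over the vehicles. Add those for (10c) and (10d), multiplied by the nonnegative numbers $\bar r_k^\pm$ and $r^\pm$ respectively. Since $p^Tq=r^++r^-$, we obtain

$$\dot V+2\alpha V\le-|\eta|^2-\sum_ka_k^+\left(r^-+\bar r_k^+-p^T\bar q_k\right)-\sum_ka_k^-\left(\bar r_k^-+r^+-\bar p_k^Tq\right).$$

Extend the signals by zero to negative times, which preserves (5). Averaging (5) against $Q_k$ shows that every bracket is nonnegative.

Put $x(t)=e^{\alpha t}|\eta(t)|$, and suppose that $x(t)\to0$. Since $\lambda>2\alpha$ and $0\le r^\pm\le K|\eta|^2$, we have $e^{2\alpha t_1}V(t_1)\to0$ as $t_1\to\infty$. Integration gives $\int_0^\infty x^2\le K_1x(0)^2$. Restarting the argument at time $t$ gives $\int_t^\infty x^2\le K_1x(t)^2$, so this tail decays at least as fast as $e^{-t/K_1}$. Also $|\frac d{dt}x^2|\le K_2x^2$. Therefore

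$$x(t)^2\le K_2\int_t^\infty x^2\le K_1K_2e^{-t/K_1}x(0)^2, \tag{16}$$

with $K_1,K_2$ independent of $N$, $f$ and the schedules.

*Step 3: homotopy.* Let $f_\beta=\beta f+(1-\beta)\frac m2|y|^2\in\mathcal S(m,L)$ for $\beta\in[0,1]$. For $\beta=0$, the block (10b) shows that $x\to0$ for all schedules and initial states.

Suppose this holds for some $\beta$. By (16), $x(T_1)\le x(0)/4$ for a fixed $T_1$. By Gronwall's inequality, there is a fixed $\beta_0>0$ such that $x(T_1)\le x(0)/2$ for all solutions with field $f_{\beta'}$ and $|\beta'-\beta|\le\beta_0$. Iterating in time gives $x\to0$ for $\beta'$.

Finitely many such steps reach $\beta=1$. Hence (16) holds for all solutions, and $\alpha_\bullet\ge\alpha+1/(2K_1)$. ∎

#### Proof of Theorem 4(b)

Fix $\nu,\varepsilon,\mathcal K,R$ as in Lemma 3. Let $T_1$ be a positive integer and $\delta\in(0,1)$, both chosen below. Put $D=T_1\ell$, with $\ell\ge T_1$. The symbol $o(1)$ refers to $\ell\to\infty$ with $T_1,\delta$ fixed, uniformly in all words and parameters.

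*Step 1: a continuous choice of curves.* By the Arzelà–Ascoli theorem, the curves of Lemma 3 restricted to $[0,T_1]$ form a totally bounded set. Since $R$ is uniformly continuous, finitely many of them, $(Y^b,P^b)$, have the following property: for each extended schedule there is an index $b$ with

$$\left|Y^b(0)+\int_0^tR\big(Y^b(s),P^b(s),\theta(s)\big)ds-Y^b(t)\right|\le\frac\delta2\qquad(0\le t\le T_1). \tag{17}$$

Write $W_k^b=(Y^b,P^b)(k/\ell)$. For a word $\omega$ of $D$ letters, define

$$Y_k^b(\omega)=Y^b(0)+\frac1\ell\sum_{j=1}^kR(W_j^b,\omega_j),\qquad d_b(\omega)=\max_{0\le k\le D}\left|Y_k^b(\omega)-Y^b(k/\ell)\right| .$$

Apply (17) to the step schedule that holds each letter of $\omega$ for time $1/\ell$. For large $\ell$, this gives $\min_bd_b(\omega)\le\delta$. Hence the weights

$$\psi_b(\omega)=\frac{\max\{0,2\delta-d_b(\omega)\}}{\sum_{b'}\max\{0,2\delta-d_{b'}(\omega)\}}$$

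have denominator at least $\delta$.

Suppose one letter of $\omega$ is deleted and one is inserted elsewhere. Every other letter moves by at most one position. In each sum defining $Y_k^b$, all but a bounded number of terms can therefore be matched, with differences $o(1)$ by uniform continuity of $R$. Since $D/\ell=T_1$, each $d_b$, and thus each $\psi_b$, changes by $o(1)$.

*Step 2: the LMI variables.* For $0\le k\le D$, let $\omega^k(v,w)$ consist of the last $k$ letters of $v$ followed by the first $D-k$ letters of $w$. Put $U_k(\omega)=\sum_b\psi_b(\omega)Y_k^b(\omega)$ and

$$Y_{v,w}=\frac1D\sum_{k=1}^DU_k\big(\omega^k(v,w)\big),\qquad P_{v,w}=\frac1D\sum_{k=1}^D\sum_b\psi_b\big(\omega^k(v,w)\big)P^b(k/\ell).$$

Each $U_k$ is within $2\delta$ of a convex combination of storage variables from $\mathcal K$. These pairs are therefore bounded independently of $\ell,T_1,\delta$, and they are admissible for small $\delta$. In the case ind, property 3 of Lemma 3 makes $P_{v,w}$ and $c_{v,w}^\pm$ constant.

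*Step 3: verification.* Fix $v,w,\theta$, and let $i=[\theta]$. For $1\le k\le D$, the word

$$\hat\omega^k:=\omega^k(vi,w)=\omega^{k-1}(v,iw)$$

has $i$ as its $k$-th letter. Shifting the summation index in $Y_{v,iw}$ gives

$$\ell(Y_{vi,w}-Y_{v,iw})=\frac1D\sum_{k=1}^D\sum_b\psi_b(\hat\omega^k)R(W_k^b,i)+\frac{U_0(\hat\omega^1)-U_D(\omega^D(v,iw))}{T_1}.$$

The last term has norm at most $K/T_1$, and $R(W_k^b,i)=R(W_k^b,\theta)+o(1)$.

The words $\hat\omega^k$ and $\omega^k(v,w)$ differ by one deletion and one insertion. By Step 1,

$$\left|(Y_{v,w},P_{v,w})-\frac1D\sum_{k=1}^D\sum_b\psi_b(\hat\omega^k)W_k^b\right|\le2\delta+o(1).$$

The last two displays contain the same convex weights. By linearity of $\mathcal F$ and property 1 of Lemma 3, the left side of (11) is at most

$$\left(-\varepsilon+K(\delta+1/T_1)+o(1)\right)I,$$

where $K$ does not depend on $\delta,T_1,\ell$. Choose $\delta$ and $T_1$ with $K(\delta+1/T_1)\le\varepsilon/4$. For all large $\ell$, the bound is at most $-\varepsilon I/2$. Multiplying all variables by $2/\varepsilon$ gives (11). ∎

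#### Proof of Corollary 5

Feasibility implies convergence by Theorem 4(a). For the converse, it suffices by Theorem 4(b) to prove $\alpha<\alpha_{\rm one}$.

Call $\eta$ a *relaxed solution* if $\dot\eta=\hat A(t)\eta+\hat B(t)\nabla f(C\eta)$ for some $f\in\mathcal S(m,L)$ and some measurable $(\hat A,\hat B)$ with values in the convex hull of $\{(A(\rho),B(\rho)):\rho\in\mathcal P\}$.

We use the infinite-time relaxation theorem [20]. Consider a locally Lipschitz differential inclusion with nonempty compact values. For every solution of its convexification on $[0,\infty)$ and every continuous $\epsilon(t)>0$, some solution of the original inclusion stays within $\epsilon(t)$ of it. The initial states may differ.

Apply this with $\epsilon(t)=e^{-(\alpha+1)t}$, and recover a measurable schedule by Filippov's lemma. It follows that $x(t)=e^{\alpha t}|\eta(t)|\to0$ for every relaxed solution.

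The relaxed solutions with $|\eta(0)|=1$ form a compact set under locally uniform convergence. This follows from the Arzelà–Ascoli theorem for $\eta$ and $\nabla f$, and weak-* compactness for $(\hat A,\hat B)$. So there is a $T$ such that each of them reaches $x=1/2$ within time $T$. Otherwise a limit solution would satisfy $x\ge1/2$ forever.

The class of relaxed solutions is invariant under time shifts. It is also invariant under scaling, since $c^{-2}f(c\,\cdot)\in\mathcal S(m,L)$ for $c>0$. Thus, from any starting time, $x$ halves within time $T$, and it grows by at most a fixed factor in between. Therefore $x(t)\le K2^{-t/T}x(0)$, and $\alpha<\alpha_{\rm one}$. ∎
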